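# Beyond Linear Scaling: The Exact Batch-Size Rule and the Speed Limit of Spherical Motion Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalized network trained with weight decay and momentum SGD keeps moving after its loss levels off, and this slow motion decides which minimizer it learns. We determine how the hyper-parameters must change with the batch size $B$ to preserve this motion, and how large $B$ can be. Near a manifold of minimizers:

1. We derive the limiting flow, uniformly in batch size and momentum $\alpha$, down to $\eta\lambda\ll(1-\alpha)^2$.
2. For well-specified models, exactly one rule preserves the flow. It holds the angular update and $B(1-\alpha)/(1+\alpha)$ fixed.
3. For analytic well-specified models and almost every start, a small-batch run on $N$ samples can be reproduced with any $B=o(N^{3/4})$. No hyper-parameters work for $B\gg N^{3/4}$, and fixed momentum fails for $B\gg N^{1/2}$.
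4. In equilibrium, the excess loss equals the weight-decay penalty $\frac\lambda2|w|^2$.

## 1 Introduction and Background

Normalization makes the loss invariant to the scale of each weight block in $w=(w^1,\dots,w^m)$. SGD with momentum (SGDM) and weight decay updates these weights by

$$w_{t+1}-w_t=\alpha(w_t-w_{t-1})-\eta(g_t+\lambda w_t),\tag{1}$$

where $g_t$ averages $B$ independent sample gradients, $0\le\alpha<1$ and $0<\eta\lambda<1$.

**Equilibrium.** Wan et al. (2020) call this process Spherical Motion Dynamics (SMD). Assuming steady gradient statistics and $\eta\lambda<(1-\sqrt\alpha)^2$, they show that the weight norm converges. The angular update $\Delta_t^j=\measuredangle(w^j_t,w^j_{t+1})$ then approaches $\sqrt{2\eta\lambda/(1+\alpha)}$.

**Batch size.** That value does not involve $B$. The linear scaling rule $\eta\propto B$ (Goyal et al., 2017) therefore changes the angular update. Wan et al. observe that the usual justification of linear scaling fails in their experiments, and suggest that a better rule exists. A theory that takes the gradient statistics as given cannot find it, because these statistics themselves depend on the hyper-parameters. We ask:

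> *Which changes of the hyper-parameters leave SMD unchanged, and how few steps can it be compressed into?*

Our contributions are:

- We reduce SMD to an explicit flow on the manifold of minimizers, without assuming steady gradients. The reduction remains valid when the effective learning rate is of order one and the momentum tends to one.
- We find the unique batch-size rule that preserves this flow. We prove that the critical batch size has order $N^{3/4}$, against $N^{1/2}$ for linear scaling.
- We compute the equilibrium loss and locate the breakdown of linear scaling. For normalized deep linear networks, we show that the equilibrium is exactly independent of width.

## 2 Related Work

**Normalization and weight decay.** The equilibrium picture goes back to van Laarhoven (2017), and we use an exact norm identity of Li and Arora (2020). Li, Wang and Yu (2022) derive a slow dynamics for one block as the effective learning rate vanishes. Lyu et al. (2022) treat full-batch training. Itin (2026) derives a spectral equation for the equilibrium radius under harmonic and narrow-radius approximations.

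**Batch size.** Smith et al. (2018) propose $B\propto1/(1-\alpha)$ from a diffusion heuristic. Our rule is a finite-step form of that proposal. Li, Malladi and Arora (2021) give a necessary condition for linear scaling in normalized networks. Lavie et al. (2026) find a transition at which the effective learning rate freezes in a solvable model of normalized SGD. The exponents $1/2$ and $3/4$ are known for objective values in convex optimization (Cotter et al., 2011). Here they govern the trajectory along a non-convex set of minimizers, where the objective is constant.

**Motion along minimizers.** The closest work concerns label noise.

- Damian et al. (2021) found the log-determinant regularizer in (4), including its form at fixed momentum. Our two invariants can be read off from their formula.
- Li, Wang and Arora (2022) derive the flow for vanishing learning rate. Wang et al. (2024) show that overdamped momentum does not change it.
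- Cowsik et al. (2022) send the noise to zero at fixed momentum. By matching time scales, they then predict where the reduction should fail. In our variables this is $\eta\lambda\asymp(1-\alpha)^2$.

We prove the reduction up to that boundary, and give a matching lower bound for all hyper-parameters. The proof uses the classical perturbed test function method (Kushner, 1984).

**Width.** Kosson et al. (2025) report that weight decay, more than μP, accounts for learning-rate transfer. Ziyin et al. (2024) study the equilibria that SGD noise selects along symmetries. Our uniqueness proof uses the convexity idea of Kempf and Ness (1979).

## 3 Preliminary on Spherical Motion Dynamics

The loss of a sample $z$ is $\ell(w;z)=\phi(F(w);z)$, and $\mathcal L=\mathbb E\ell$. We always make two assumptions.

1) $F$ is a smooth vector-valued map on an open set where all blocks are nonzero. Its domain and values are invariant under positive rescaling of each block.

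2) $\phi(\cdot;z)$ is smooth, and on compact sets the supremum of each derivative has finite moments of all orders. The mean $\mathbb E\phi$ has a local minimum at $0$ with Hessian $\mathcal H\succ0$. We subtract a constant so that this minimum is $0$, making $\mathcal L$ the excess loss.

Let $\Gamma$ be the manifold where $F=0$ and $J=\partial F$ is onto. Let $P$ be its tangent projector and $\pi$ the nearest-point projection onto it. On $\Gamma$, the Hessian and the sample-gradient covariance are

$$H=J^\top\mathcal HJ,\qquad \Sigma=J^\top\mathcal CJ,\qquad \mathcal C=\operatorname{Cov}\nabla\phi(0;z).$$

The model is **well specified** if $\mathcal C=\mathcal H$. One example is the square loss with fresh unit-variance label noise, where $F$ lists the training residuals of an overparameterized network. Another is online maximum likelihood in a regular family that contains the data distribution.

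**Lemma 1.** Write $w=D^{1/2}\theta$, where the blocks of $\theta$ have unit norm and $D=\operatorname{diag}(D_jI)$. Then $\nabla^2\mathcal L(w)=D^{-1/2}\nabla^2\mathcal L(\theta)D^{-1/2}$. Along (1), $R_t=|w_t^j|^2$ satisfies

$$R_{t+1}-R_t-\alpha(R_t-R_{t-1})=-2\eta\lambda R_t+|w^j_{t+1}-w^j_t|^2+\alpha|w^j_t-w^j_{t-1}|^2.\tag{2}$$

**Definition 1 (Temperature and reduced batch size).** Set

$$T=\sqrt{\frac{\eta\lambda}{2B(1-\alpha)}},\qquad b=TB\,\frac{1-\alpha}{1+\alpha},\qquad \chi=b\Big(\frac{1+\alpha}{1-\alpha}\Big)^2.$$

The unit of weight norm, the slow time per step and the small parameter are

$$\rho=\sqrt{T/\lambda},\qquad s=\frac{\eta\lambda}{1-\alpha}=2T^2B,\qquad \delta=T+\frac{\eta\lambda}{(1-\alpha)^2}.$$

Since $B\ge1$, we have $2T^2\le\eta\lambda/(1-\alpha)^2$. Thus $\delta\to0$ exactly when $\eta\lambda/(1-\alpha)^2\to0$.

**Definition 2 (Slow flow).** Let $p\in\Gamma$ satisfy $bH(p)\prec I$. In an orthonormal eigenbasis of $H(p)$ with eigenvalues $h_i$, put

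$$\bar h=\tfrac12(h_i+h_j),\qquad \hat h=\tfrac12(h_i-h_j),\qquad \psi_{ij}=\bar h(1-b\bar h)+\chi\hat h^2.$$

Let $X_{ij}=\Sigma_{ij}/\psi_{ij}$ if $h_i,h_j>0$, and $X_{ij}=0$ otherwise. The slow flow is

$$\dot p=-p-\tfrac12P\,\nabla^3\mathcal L(p)[X(p)].\tag{3}$$

**Lemma 2.** Along (3), $\frac12\frac{d}{d\tau}|p|^2=-|p|^2+\operatorname{tr}(HX)$. For a well-specified model, (3) is the gradient flow on $\Gamma$ of

$$\mathcal F_b(p)=\tfrac12|p|^2-\tfrac1{2b}\log\det(I-bH(p)),\qquad \mathcal F_0=\tfrac12|p|^2+\tfrac12\operatorname{tr}H.\tag{4}$$

## 4 Main Results

All proofs are in Appendix A. A run starts *at rest* if $w_{-1}=w_0$.

**Theorem 1 (Slow flow of SGDM).** Fix $\tau>0$, a compact set $K\subset\Gamma$, and $b_*>0$ with $b_*H\prec I$ on $K$. Assume one of the following:

- (i) $\alpha$ is at most a fixed $\alpha_*<1$;
- (ii) near each point of $K$, $H$ has a smooth orthonormal eigenbasis on $\Gamma$. Eigenvalues may cross.

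Then there is $\delta_0>0$ with the following property. Take any hyper-parameters with $b\le b_*$ and $\delta\le\delta_0$, and any solution $p:[0,\tau]\to K$ of (3). Start SGDM at rest at $\rho\,p(0)$. With probability at least $1-\delta$, for all $t\le n=\lfloor\tau/s\rfloor$,

$$\Big|\frac{w_t}\rho-p(st)\Big|\le\delta^{2/5},\qquad \Big|\frac sT\sum_{k\le t}\mathcal L(w_k)-\frac12\int_0^{st}\operatorname{tr}(HX)\Big|\le\delta^{2/5}.$$

**Remark 1.** The main difficulty is $\alpha\to1$. During one damping time, the changing Hessian shifts the oscillation phases by about $\eta\lambda/(1-\alpha)^3$, which need not be small. We therefore cannot couple the iterates to a frozen linear process. We use exact quadratic identities instead.

**Theorem 2 (Loss and angular update).** In the setting of Theorem 1, with probability at least $1-\delta$,

$$\frac1n\sum_{t<n}\Big(\mathcal L(w_t)-\frac\lambda2|w_t|^2\Big)=T\Big(\frac{|p(\tau)|^2-|p(0)|^2}{4\tau}+O(\delta^{2/5})\Big),$$

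$$\frac1n\sum_{t<n}(\Delta^j_t)^2=\frac{2\eta\lambda}{1+\alpha}\Big(1+\frac1\tau\log\frac{|p^j(\tau)|}{|p^j(0)|}+O(\delta^{2/5})\Big).$$

The penalty $\frac\lambda2|w_t|^2$ has order $T$. Hence, once the norm is steady, the mean excess loss equals the weight-decay penalty to leading order, whatever the noise covariance.

**Theorem 3 (The exact scaling rule).** Let the model be well specified, and replace $(B,\eta,\lambda,\alpha)$ by $(kB,\eta',\lambda',\alpha')$. The slow flow, parameterized by the number of samples, is unchanged up to a constant rescaling of the weights if and only if

$$\boxed{\ \frac{\eta'\lambda'}{1+\alpha'}=\frac{\eta\lambda}{1+\alpha},\qquad \frac{1-\alpha'}{1+\alpha'}=\frac1k\cdot\frac{1-\alpha}{1+\alpha}.\ }\tag{5}$$

In that case the limiting loss curve is unchanged too.

**Remark 2.** The first equation holds the angular update fixed. For $\alpha=0.9$, $k=4$ and $\lambda'=\lambda$, the rule gives $\alpha'\approx0.974$ and $\eta'\approx1.04\,\eta$. Linear scaling preserves $T$ but multiplies $b$ by $k$. Rule (5) changes $\chi$, which affects $X$ only when $\Sigma$ and $H$ do not commute.

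The next result limits every possible rule. It holds for each realization of the batches.

**Theorem 4 (Speed limit).** For compact $K\subset\Gamma$ there are constants $c_0,C>0$ with the following property. Run (1) from rest with arbitrary hyper-parameters. Suppose that for some $\rho'>0$ the points $w_t/\rho'$, $t\le n$, stay within $c_0$ of $K$ and move by at most $c_0$ per step. Then $\hat p_t=\pi(w_t)/|\pi(w_t)|$ satisfies

$$\max_{t\le n}|\hat p_t-\hat p_0|\le C\min\Big\{n,\frac1{1-\alpha}\Big\}\sum_{t\le n}\mathcal L(w_t).$$

Now fix a gradient-flow trajectory $p:[0,\tau]\to\Gamma$ of $\mathcal F_b$. Following it with $N$ samples requires $T=\sqrt{\tau/2N}$, so the excess loss has order $N^{-1/2}$. Training with a fixed batch size corresponds to $b=0$ as $N\to\infty$.

Consider runs started at rest, with batch size $B=B(N)$ and $n=\lfloor N/B\rfloor\to\infty$ steps. They **reproduce** $p$ if, for some scales $\rho_N$, in probability,

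$$\max_{t\le n}|w_t/\rho_N-p(\tau t/n)|\to0,\qquad \frac1n\sum_{t\le n}\mathcal L(w_t)=O(N^{-1/2}).$$

**Theorem 5 (Critical batch size).** Let the model be well specified and $F$ real analytic. Fix $b\ge0$ and $\tau>0$. For almost every $p(0)\in\Gamma$ whose flow exists on $[0,\tau]$, the following hold.

- (a) If $b/T\le B=o(N^{3/4})$, suitable hyper-parameters reproduce $p$, with a limiting loss curve that does not depend on $B$. For $b=0$ and $B=o(N^{1/2})$, linear scaling at fixed momentum suffices.
- (b) Suppose that $p/|p|$ is not constant. If $B/N^{3/4}\to\infty$, no hyper-parameters reproduce $p$. If $B/N^{1/2}\to\infty$, none with momentum bounded away from one do.

Tuning the momentum thus reduces the number of sequential steps from $N^{1/2}$ to any order above $N^{1/4}$, and this exponent is optimal for SGDM.

## 5 The Equilibrium

In this section the model is well specified. An *equilibrium* is a critical point $p=D^{1/2}\theta$ of $\mathcal F_b$. By Theorem 2, its excess loss is $E=\frac T2|p|^2$.

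### 5.1 Dependence on Batch Size

Define

$$E_{\rm noise}=\sqrt{\frac{\eta\lambda}{8B(1-\alpha)}}\sum_j\sqrt{\operatorname{tr}H_{jj}(\theta)},\qquad E_{\rm curv}=\frac{\eta\lambda}{4(1+\alpha)}\min_{\operatorname{diag}(D'_jI)\succeq H(\theta)}\sum_jD'_j.$$

The semidefinite program is a block version of one that Cohen et al. (2025) obtain for RMSProp.

**Theorem 6 (Equilibrium loss).** At every equilibrium,

$$\max\{E_{\rm noise},E_{\rm curv}\}\le E\le E_{\rm noise}+E_{\rm curv}.$$

For one block, $E\le(1+\sqrt{\kappa/2})\max\{E_{\rm noise},E_{\rm curv}\}$, where $\kappa=\operatorname{tr}(H^2)/(\|H\|\operatorname{tr}H)$.

Suppose $\Gamma$ consists of the block rescalings of one $\theta$, and every $H_{jj}(\theta)\ne0$. Then the equilibrium is unique and attracts the flow at rate $e^{-\tau}$.

At a given minimizer, linear scaling fixes $E_{\rm noise}$ while $E_{\rm curv}$ grows in proportion to $B$. It breaks down where the two meet. For one block whose Hessian has a few outliers above a large bulk, $\kappa$ is small and the breakdown is abrupt.

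### 5.2 Dependence on Width

Let $W_l\in\mathbb R^{d_l\times d_{l-1}}$, with $d_l\ge d_m\ge2$ for all $l$. Fix a unit matrix $W_\star$ of rank $d_m$. Let $F$ be the normalized product $W_m\cdots W_1/\|W_m\cdots W_1\|_F$, written in a chart of the sphere centered at $W_\star$.

**Theorem 7 (Exact width transfer).** For every $b\ge0$, every trajectory of the flow converges to the set of equilibria. Up to orthogonal changes of hidden basis, there is exactly one equilibrium. It is the equilibrium of the network with all hidden widths equal to $d_m$, padded with zeros.

The equilibrium loss, layer norms and nonzero Hessian spectrum therefore do not depend on the widths. Layer-wise learning rates do not change the equilibrium either, provided that all layers share $\eta\lambda$: each layer is simply measured in its own unit $\rho$. Here $\delta\to0$ is taken at fixed widths.

## 6 Conclusion

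For well-specified models, SMD depends on the hyper-parameters through two numbers, $T$ and $b$. Linear scaling preserves one of them. Rule (5) preserves both and attains the optimal exponent for the number of steps.

The results are asymptotic, and their constants depend on the model. They concern smooth networks that have already reached a manifold of minimizers. The early phase of training and the boundary case $B\asymp N^{3/4}$ remain open, and we report no experiments.

## A Proof of Theorems

### A.1 Proof of Lemmas 1 and 2

Differentiating the scale invariance gives the Hessian formula and $\langle w_t^j,g_t^j\rangle=0$. With $u_t=w^j_t-w^j_{t-1}$,

$$R_{t+1}-R_t=2\langle w_t^j,u_{t+1}\rangle+|u_{t+1}|^2,\qquad R_t-R_{t-1}=2\langle w^j_t,u_t\rangle-|u_t|^2.$$

Since $\langle w_t^j,u_{t+1}-\alpha u_t\rangle=-\eta\lambda R_t$, this proves (2).

The vector $p$ is tangent to $\Gamma$, and homogeneity gives $\nabla^3\mathcal L(p)[p]=-2H$. This proves the radial identity.

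If $\Sigma=H$, then $X=(I-bH)^{-1}-P$. Differentiating $HP=0$ in a tangent direction $e$ gives $P(\partial_eH)P=0$. Hence $\operatorname{tr}(X\partial_eH)=\operatorname{tr}((I-bH)^{-1}\partial_eH)$, which proves (4). ∎

### A.2 Proof of Theorem 1

Constants $c,C$ depend only on the fixed data in the theorem. Put

$$\varepsilon=\eta\lambda,\quad a=1-\alpha,\quad \gamma=\eta/\rho^2,\quad r=\frac{a\gamma}{\gamma+a^2},\quad M=\delta^{-1/100}.$$

The definitions give

$$\gamma=2(1+\alpha)b\le C,\quad \varepsilon=\gamma T,\quad \gamma^2/B=2a\varepsilon,\quad s=r\delta,\quad (\gamma+a^2)T=a^2\delta.$$

Since $B\ge1$, we also have $Ta\le\gamma$ and $na\le C\delta^{-2}$. Moreover,

$$s+\sqrt{\varepsilon T}\le3\min\{\sqrt{\varepsilon\delta},\,r\sqrt\delta\}.\tag{6}$$

The first bound uses $\varepsilon\le a^2\delta$. The second uses $\sqrt{\varepsilon T}/r=\sqrt{\varepsilon T}/a+Ta/\sqrt\gamma\le\delta+\sqrt T$.

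Choose $c_0$ so that $\pi$ is smooth on the $3c_0$-neighborhood of $K$, with image in a compact set $K'$ on which the hypotheses persist. On $K'$ let $\tilde H=H+h_0P$, where $h_0$ is half the smallest nonzero eigenvalue of $H$ over $K'$.

For $Z=(x,x^-)$, define

$$\|Z\|^2=|x-x^-|^2+(\gamma+a^2)|x|^2,\qquad A_pZ=\big((1+\alpha)x-\alpha x^--\gamma\tilde H(p)x,\ x\big).$$

A family of quadratic forms $Q_p$, $p\in K'$, is *regular* if

$$|Q_p(Z)|\le C\|Z\|^2,\qquad |Q_p(Z)-Q_{p'}(Z)|\le C|p-p'|\,\|Z\|^2.$$

**Lemma 3.**

(a) There is a regular family $V$ with $V_p(Z)\ge c\|Z\|^2$ and $V_p(A_pZ)\le(1-cr)V_p(Z)$.

(b) Let $G=H$, or let $G=\partial_eH$ where $e=P(p)e_0$ and $e_0$ is a coordinate vector. There is a regular family $Q$ such that

$$Q_p(Z)-Q_p(A_pZ)=2a\gamma\langle x,Gx\rangle,$$

and $\mathbb EQ_p((\xi,0))=\operatorname{tr}(GX)$ for centered $\xi$ with covariance $\Sigma(p)$. In particular, $\operatorname{tr}(GX)$ and the vector field (3) are uniformly bounded and Lipschitz.

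*Proof.* Work in an eigenbasis of $\tilde H$, and form $\bar h,\hat h,\psi_{ij}$ from its eigenvalues. Then $\psi_{ij}\ge c+\chi\hat h^2$. Put

$$\mu=x-\alpha x^-,\qquad \nu=x-x^-,\qquad e^\pm=x_ix_j^-\pm x_i^-x_j.$$

Under $A_p$, the increments of $\mu_i\mu_j$, $e^+$ and $e^-$ are respectively

$$(\gamma^2h_ih_j-2\gamma\bar h)x_ix_j+\alpha\gamma(\bar he^++\hat he^-),$$

$$2(1+\alpha-\gamma\bar h)x_ix_j-(1+\alpha)e^+,\qquad -2\gamma\hat h\,x_ix_j-ae^-.$$

Consequently

$$Q^{ij}=\mu_i\mu_j+\frac{\alpha\gamma\bar h}{1+\alpha}e^++\frac{\alpha\gamma\hat h}{a}e^-$$

decreases by exactly $2a\gamma\psi_{ij}x_ix_j$.

(b) Take $Q=\sum_{ij}G_{ij}Q^{ij}/\psi_{ij}$. Both identities follow, since $\Sigma$ vanishes on the tangent space.

For regularity, note that $e^-=\nu_ix_j-x_i\nu_j$. Thus $\mu_i\mu_j$, $\gamma e^+$ and $\sqrt\gamma e^-$ are all $O(\|Z\|^2)$. Also $\sqrt\gamma/a=\sqrt{2\chi/(1+\alpha)}$. It suffices to show that the three operators with entries

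$$G_{ij}/\psi_{ij},\qquad \bar hG_{ij}/\psi_{ij},\qquad \sqrt\chi\,\hat hG_{ij}/\psi_{ij}$$

are uniformly bounded and Lipschitz in $p$.

In case (i), $\chi$ is bounded. These operators are obtained from $G$ by rational functions of left and right multiplication by $\tilde H$. The denominators are bounded below, which proves the claim.

In case (ii), use a smooth local eigenbasis $(v_i)$. The diagonal entries do not involve $\chi$. Each off-diagonal $G_{ij}$ is $\hat h$ times a smooth function. Indeed, for two normal vectors, $(\partial_eH)_{ij}=(h_j-h_i)\langle v_i,\partial_ev_j\rangle$. For two tangent vectors the entry vanishes, and for a mixed pair $|\hat h|\ge c$.

The functions $\hat h/\psi$, $\bar h\hat h/\psi$ and $\sqrt\chi\,\hat h^2/\psi$ are bounded, with bounded first derivatives in $(\bar h,\hat h)$, uniformly in $\chi$. This follows from $\psi\ge c+\chi\hat h^2$. A finite cover of $K'$ completes the argument.

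(a) Let $V=V_1+V_2$, where

$$V_1=\sum_iQ^{ii}=|\mu|^2+4\alpha b\langle x,\tilde Hx^-\rangle,$$

$$V_2=|\nu|^2+4b\langle x,\tilde Hx^-\rangle=\langle\nu,(I-b\tilde H)\nu\rangle+b\langle x+x^-,\tilde H(x+x^-)\rangle.$$

Both are regular, and $V_2\ge c(|\nu|^2+\gamma|x|^2)$.

The form $V_1$ decreases under $A_p$ by at least $ca\gamma|x|^2$. Since $0\prec\gamma\tilde H\prec2(1+\alpha)I$, the powers of $A_p$ tend to zero, so $V_1\ge0$. Hence $|\mu|^2\le CV$. Using $ax=\mu-\alpha\nu$, we obtain $V\ge c\|Z\|^2$.

Let $\nu'=\alpha\nu-\gamma\tilde Hx$ be the new value of $\nu$. Pairing this equation with $\nu+\nu'$ shows that $V_2$ decreases by $\frac a{1+\alpha}|\nu+\nu'|^2$. Since $(1+\alpha)\nu=\nu+\nu'+\gamma\tilde Hx$, the total decrease of $V$ is at least $ca(\gamma|x|^2+|\nu|^2)\ge cr\|Z\|^2$. ∎

Say that martingale differences have *size* $\sigma$ if their $L^q$ norms are at most $C_q\sigma$ for every finite $q$.

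**Lemma 4.** Let $(\xi_k)$ have size $\sigma$, and let $0\le\beta\le a$. For small $\delta$, with probability at least $1-\delta^2$,

$$\max_{t<n}\Big|\sum_{k\le t}(1-\beta)^{t-k}\xi_k\Big|\le\sigma\sqrt{M\min\{n,1/\beta\}}.$$

*Proof.* Cut time into blocks of length $l=\lceil\min\{n,1/\beta\}\rceil$. There are at most $C\delta^{-2}$ blocks. By the Burkholder and Doob inequalities, the largest partial sum within a block has $L^q$ norm at most $C_q\sigma\sqrt l$.

The weights are monotone and shrink by a factor of at least $e$ from one block to the preceding block. Summation by parts therefore bounds the weighted sum by a constant times the largest block maximum. Apply Markov's inequality with large $q$ and a union bound. ∎

*Proof of Theorem 1.*

**Step 1: setup.** Let

$$y_t=w_t/\rho,\quad u_t=y_t-y_{t-1},\quad p_t=\pi(y_t),\quad q_t=p_t-p_{t-1},\quad x_t=y_t-p_t,$$

and $Z_t=(x_t,x_{t-1})$. Then

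$$u_{t+1}=\alpha u_t-\gamma\nabla\mathcal L(y_t)-\varepsilon y_t+\zeta_t.\tag{7}$$

Near $K$, the noise $\zeta_t$ has size $\sqrt{a\varepsilon}$ and conditional covariance $2a\varepsilon(\Sigma(p_t)+O(|x_t|))$.

We use three facts about $\pi$ at $y=p+x$. It is constant on normal fibers. It is homogeneous, so $\partial\pi(y)y=p$. Finally, $J$ is onto and $PJ(p)^\top=0$, so

$$|\partial\pi(y)v|\le C|x||v|\quad\text{for }v\in\operatorname{range}J(y)^\top.\tag{8}$$

This range contains all sample gradients at $y$, so (8) applies to $\zeta_t$.

We prove by induction that

$$|y_t-p(st)|\le c_0,\qquad \|Z_t\|\le Ma\sqrt\delta,\qquad |u_t|\le M^2\sqrt\varepsilon.\tag{9}$$

The middle bound implies $|x_t|\le M\sqrt T$.

Stop every martingale at the first failure of (9). We apply Lemma 4 to finitely many sequences, and work on the event that all the resulting bounds hold. It has probability at least $1-\delta$. Assume (9) through time $t<n$.

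**Step 2: tangential motion.** Lemma 4 with $\beta=a$ gives $|\sum_{k\le t}\alpha^{t-k}\zeta_k|\le\sqrt{M\varepsilon}$. In particular $|\zeta_t|\le2\sqrt{M\varepsilon}$, so $|u_{t+1}|\le CM^2\sqrt\varepsilon$.

Expand $\pi(y_{t+1})$ and $\pi(y_{t-1})$ at $y_t$, and use (7):

$$q_{t+1}=\alpha q_t-\varepsilon p_t-\tfrac\gamma2P\nabla^3\mathcal L(p_t)[x_t,x_t]+\partial\pi(y_t)\zeta_t+\mathcal R_t.\tag{10}$$

With $\bar u=|u_t|+|u_{t+1}|$, the remainder satisfies

$$|\mathcal R_t|\le C\big(\gamma|x_t|^3+\bar u(|q_t|+|q_{t+1}|)+\bar u^3\big).$$

To see this, note that $\partial\pi(y_t)$ annihilates the normal vector $H(p_t)x_t$. Also $\partial^2\pi(y_t)$ vanishes on pairs of normal vectors, and $|P(p_t)u_k|\le C(|q_k|+|u_k|^2)$ for $k=t,t+1$.

Since $|q_k|\le C|u_k|$, the terms on the right of (10) other than $\alpha q_t$ and the noise are $O(M^4\varepsilon)$. By (8), the noise has size $M\sqrt{a\varepsilon T}$. Lemma 4 gives

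$$|q_{t+1}|\le CM^4(s+\sqrt{\varepsilon T}).\tag{11}$$

By (6), this improves the remainder to $|\mathcal R_t|\le CM^6\varepsilon\sqrt\delta$.

**Step 3: normal motion.** Subtract (10) from (7), and use $Hx_t=\tilde Hx_t$:

$$Z_{t+1}=A_{p_t}Z_t+(\zeta'_t+f_t,0),\qquad \zeta_t'=(I-\partial\pi(y_t))\zeta_t,\qquad |f_t|\le CM^4\varepsilon.$$

The bound on $u_{t+1}$ gives $\|Z_{t+1}\|\le CM^2a\sqrt\delta$.

For a regular family $Q$, replacing $p_{t+1}$ by $p_t$ and dropping $f_t$ costs at most

$$C\big(|q_{t+1}|\|Z_{t+1}\|^2+|f_t|\|Z_{t+1}\|+|f_t|^2\big)\le CM^8a\varepsilon\sqrt\delta.$$

Here we used (6), (11) and $ra^2\delta=a\varepsilon$. Therefore

$$Q_{p_{t+1}}(Z_{t+1})=Q_{p_t}(A_{p_t}Z_t)+\mathbb E_tQ_{p_t}((\zeta_t',0))+\mathfrak m_t+O(M^8a\varepsilon\sqrt\delta).\tag{12}$$

The martingale difference $\mathfrak m_t$ consists of the term linear in $\zeta'_t$ and the centered quadratic term. It has size $Ma^2\delta\sqrt r$.

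Apply (12) to $V$. It gives $V_{t+1}\le(1-cr)V_t+Ca\varepsilon+\mathfrak m_t$, with $V_0=0$. Lemma 4 yields $V_{t+1}\le CM^{3/2}a^2\delta$. For small $\delta$, this proves the middle bound in (9) at time $t+1$.

For the last bound in (9), there are two cases.

- If $\gamma\ge a^2$, then $a^2\delta\le2\varepsilon$. Hence $|u_{t+1}|\le\|Z_{t+1}\|+|q_{t+1}|\le CM\sqrt\varepsilon$.
- If $\gamma<a^2$, iterating (7) gives $|u_{t+1}|\le C(\gamma M\sqrt T+\varepsilon)/a+\sqrt{M\varepsilon}\le CM\sqrt\varepsilon$.

**Step 4: averaging.** Apply (12) to the forms in Lemma 3(b). The conditional mean equals $2a\varepsilon(\operatorname{tr}(GX)+O(M\sqrt T))$. Lemma 4 with $\beta=0$ bounds $|\sum_k\mathfrak m_k|$ by $CM^{3/2}a^2\sqrt\delta$. Summing and dividing by $2a^2$ gives

$$s\sum_{k\le t}\Big(\frac{\langle x_k,G(p_k)x_k\rangle}T-\operatorname{tr}(GX)(p_k)\Big)=O(M^8\sqrt\delta).\tag{13}$$

Next sum (10), using

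$$\sum_{k\le t}(q_{k+1}-\alpha q_k)=a(p_{t+1}-p_0)+\alpha q_{t+1}.$$

After division by $a$, the noise contributes $O(M^{3/2}\sqrt T)$ and $q_{t+1}$ contributes $O(M^4\delta)$. Let $\mathsf v$ denote the vector field (3). Applying (13) to each coordinate gives

$$p_{t+1}=p_0+s\sum_{k\le t}\mathsf v(p_k)+O(M^8\sqrt\delta).$$

The points $p(sk)$ satisfy the same relation with error $O(s)$. Gronwall's inequality gives

$$|y_{t+1}-p(s(t+1))|\le CM^8\sqrt\delta=C\delta^{0.42}.$$

This closes the induction and proves the first claim. The second follows from (13) with $G=H$ and $\mathcal L(y_k)=\frac12\langle x_k,Hx_k\rangle+O(|x_k|^3)$. The single term $k=n$ contributes $O(M^2s)$. ∎

### A.3 Proof of Theorem 2

The first formula follows from Theorem 1, Lemma 2 and $\lambda\rho^2=T$.

For the second, let $R_t=|y^j_t|^2$. Rescaling block $j$ is a tangent direction, so $R_t=|p_t^j|^2+|x^j_t|^2$. By (6), (9) and (11), $|R_{t+1}-R_t|\le CM^4\sqrt{\varepsilon\delta}$. Also

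$$|u^j_{t+1}|^2=(\sqrt{R_{t+1}}-\sqrt{R_t})^2+4\sqrt{R_tR_{t+1}}\sin^2(\Delta_t^j/2).$$

Dividing (2) by the squared block norm therefore gives

$$\log\frac{R_{t+1}}{R_t}-\alpha\log\frac{R_t}{R_{t-1}}=-2\varepsilon+(\Delta^j_t)^2+\alpha(\Delta^j_{t-1})^2+O(M^8\varepsilon\delta).$$

Sum over $t<n$. The left side becomes $a\log(R_n/R_0)+O(M^4a\delta)$. The claim follows from $\varepsilon n=a(\tau+O(\delta))$. ∎

### A.4 Proof of Theorem 3

We have $\eta\lambda/(1+\alpha)=2Tb$ and $B(1-\alpha)/(1+\alpha)=b/T$. Thus (5) says exactly that $T'=T$ and $b'=b$. One sample advances slow time by $2T^2$, so sufficiency follows from Lemma 2.

For necessity, take $p=R\hat p$ with $|\hat p|=1$ and $R$ large. By Lemma 2, the rate of change of $\log|p|$ per sample is

$$2T^2\big(-1+R^{-4}\operatorname{tr}H(\hat p)+bR^{-6}\operatorname{tr}(H(\hat p)^2)+O(R^{-8})\big).$$

Suppose the two flows agree under $p'=cp$. Comparing the three coefficients in order gives $T'=T$, $c=1$ and $b'=b$. ∎

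### A.5 Proof of Theorem 4

Put $y_t=w_t/\rho'$, $p_t=\pi(y_t)$ and $x_t=y_t-p_t$. Let

$$\Omega_t=p_{t-1}\wedge p_t,\qquad d_t=\Big|\frac{y_t}{|y_t|}-\frac{y_{t-1}}{|y_{t-1}|}\Big|.$$

For small $c_0$,

$$|\Omega_t|\asymp|\hat p_t-\hat p_{t-1}|,\qquad d_t\le C(|\Omega_t|+|x_t|+|x_{t-1}|),\qquad |x_t|^2\le C\mathcal L(w_t).$$

The update has the form $y_{t+1}+\alpha y_{t-1}=(1+\alpha-\eta\lambda)y_t-v_t$, with $v_t\in\operatorname{range}J(y_t)^\top$.

By homogeneity and Taylor expansion at the normalized points, $\partial\pi(y_t)y_{t\pm1}=p_{t\pm1}+O(d_t^2+d_{t+1}^2)$. Applying $\partial\pi(y_t)$ to the update gives

$$p_{t+1}+\alpha p_{t-1}=(1+\alpha-\eta\lambda)p_t-\partial\pi(y_t)v_t+O(d_t^2+d_{t+1}^2).\tag{14}$$

Subtract (14) from the update and use (8). This yields

$$|v_t|\le C(|x_{t-1}|+|x_t|+|x_{t+1}|+d_t^2+d_{t+1}^2).$$

Now take the wedge product of (14) with $p_t$, which removes the weight decay. Using (8) again,

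$$|\Omega_{t+1}|\le\alpha|\Omega_t|+C\Big(\sum_{|k-t|\le1}\mathcal L(w_k)+|\Omega_t|^2+|\Omega_{t+1}|^2\Big),\qquad \Omega_0=0.$$

Let $\Lambda=\sum_{t\le n}\mathcal L(w_t)$, $S_k=\sum_{t\le k}|\Omega_t|$ and $O_k=\max_{t\le k}|\Omega_t|$. Iteration gives a constant $C_1$ such that

$$O_k\le C_1(\Lambda+O_kS_k),\qquad S_k\le C_1\min\{n,1/a\}(\Lambda+O_kS_k).$$

Take the largest $k\le n$ with $S_k\le1/(2C_1)$. Then $O_k\le2C_1\Lambda$, and so $S_k\le2C_1\min\{n,1/a\}\Lambda$. If $k=n$, the theorem follows.

Choose $c_0$ so small that every $|\Omega_t|\le1/(4C_1)$. If $k<n$, then $S_k\ge1/(4C_1)$, so $\min\{n,1/a\}\Lambda$ is bounded below. The theorem again follows, since $|\hat p_t-\hat p_0|\le2$. ∎

### A.6 Proof of Theorem 5

The following is a form of Rellich's theorem; compare Kurdyka and Paunescu (2008).

**Lemma 5.** An analytic symmetric matrix $S$ on a $d$-dimensional analytic manifold has a local analytic orthonormal eigenbasis outside a closed set of zero $(d-1)$-dimensional Hausdorff measure.

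*Proof.* We use induction on the size of $S$ and work in connected charts. Subtract a scalar matrix to make $S$ traceless. We may assume $S\not\equiv0$.

Near a point where $S\ne0$, it has at least two separated groups of eigenvalues. Their spectral projections split it into smaller analytic blocks, and induction applies.

The zero set of $S$ is covered by countably many analytic hypersurfaces. Write one locally as $\{t=0\}$, and factor $S=t^j\tilde S$ with $j\ge0$ maximal. The traceless matrix $\tilde S$ vanishes only on a null subset of this hypersurface. Near all its other points, the preceding argument applies to $\tilde S$. An eigenbasis for $\tilde S$ is also one for $S$. ∎

*Proof of Theorem 5.* (a) Apply Lemma 5 to $H$ on $\Gamma$, with exceptional set $\mathcal B$. The starting points whose trajectories meet $\mathcal B$ lie in the image of $\mathcal B\times[0,\tau]$ under the backward flow, which is a null set. Every other trajectory has a compact neighborhood satisfying hypothesis (ii).

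Choose $\eta\lambda=2T^2B(1-\alpha)$, and choose the momentum as follows.

- If $b>0$, take $\frac{1-\alpha}{1+\alpha}=\frac b{TB}$. Then $\delta\le T+2T^3B^2/b\to0$.
- If $b=0$, take $\frac{1-\alpha}{1+\alpha}=\sqrt T$. The reduced batch size is $b_N=T^{3/2}B\to0$, and $\delta\le T+2b_N$.
- If $b=0$ and $B=o(N^{1/2})$, any fixed $\alpha$ also gives $b_N\to0$ and $\delta\to0$.

Theorem 1 and continuous dependence of the flow on $b$ prove (a).

(b) Runs that reproduce $p$ satisfy the hypotheses of Theorem 4 with probability tending to one. Its left side stays bounded below, while the total loss is $O(nN^{-1/2})$ in probability. Hence $n\min\{n,1/(1-\alpha)\}\ge cN^{1/2}$. Substituting $n\le N/B$ gives both claims. ∎

### A.7 Proof of Theorem 6

Write $H=H(\theta)$ and

$$Y=\tfrac1b\big[(D-bH)^{-1}-D^{-1}\big]\succeq D^{-1}HD^{-1},$$

with $Y=D^{-1}HD^{-1}$ when $b=0$. Stationarity in $D_j$ says $\operatorname{tr}Y_{jj}=1$. Hence $D_j^2\ge\operatorname{tr}H_{jj}$. Together with $D\succeq bH$, this gives the lower bound.

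Taking traces in $(D-bH)Y=HD^{-1}$ gives, for any feasible $(D'_j)$,

$$\sum_jD_j=b\operatorname{tr}(HY)+\sum_j\frac{\operatorname{tr}H_{jj}}{D_j}\le b\sum_jD'_j+\sum_j\sqrt{\operatorname{tr}H_{jj}}.$$

Multiplying by $T/2$ gives the upper bound.

For one block, stationarity gives

$$D^2=\operatorname{tr}H+\sum_i\frac{bh_i^2}{D-bh_i}\le\operatorname{tr}H\Big(1+\frac{\kappa\,b\|H\|}{D-b\|H\|}\Big).$$

Write $D=(1+x)\max\{\sqrt{\operatorname{tr}H},b\|H\|\}$. If $x>0$, then $(1+x)^2\le1+\kappa/x$, so $2x^2\le\kappa$.

In general, the second term of $\mathcal F_b$ is a convex, Loewner-increasing function of

$$\Theta=\mathcal H^{1/2}JJ^\top\mathcal H^{1/2}.$$

On the rescalings of one $\theta$, we have $\Theta=\sum_j|p^j|^{-2}\Theta_j$ with fixed nonzero $\Theta_j\succeq0$. Thus $\mathcal F_b$ is $1$-strongly convex in the Euclidean coordinates $|p^j|$. It diverges at the boundary of its domain, which proves the last claim. ∎

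### A.8 Proof of Theorem 7

Here $\Gamma=\{W_m\cdots W_1=\sigma W_\star,\ \sigma>0\}$. Write $W_{>l}=W_m\cdots W_{l+1}$ and $W_{<l}=W_{l-1}\cdots W_1$. On layer $l$, the Jacobian is

$$U\mapsto\sigma^{-1}\Phi(W_{>l}UW_{<l}),$$

where $\Phi$ is a fixed linear map with kernel $\mathbb RW_\star$. It is onto for $l=1$.

**Compactness.** Since $W_\star$ has rank at least two, $\Phi$ is bounded below on unit rank-one matrices. Hence $\|J\|\ge c\|W_{>l}\|\|W_{<l}\|/\sigma$ for every $l$. Multiply these inequalities and use $\|W_{>l}\|\|W_{<l+1}\|\ge c\sigma$. This gives $\|J\|^m\ge c/\sigma$.

On a sublevel set of $\mathcal F_b$, the weights and $J$ are bounded, so $\sigma$ is bounded below. Sublevel sets are therefore compact. An equilibrium exists, and every trajectory converges to the set of equilibria.

**Equilibria are narrow.** For $0<l<m$, let $\Pi_l$ project orthogonally onto $\ker W_{>l}$. Put $\Pi_0=\Pi_m=0$. Then $W_l\Pi_{l-1}=\Pi_lW_l\Pi_{l-1}$.

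Consider the curve $W_l(t)=e^{-tl\Pi_l}W_le^{t(l-1)\Pi_{l-1}}$ in $\Gamma$. It fixes $\sigma$ and each $W_{>l}$, and does not increase any $W_{<l}^\top W_{<l}$. Hence it does not increase $\Theta$. At $t=0$,

$$\frac d{dt}\|W_l\|_F^2=-2l\|\Pi_lW_l\|_F^2+2(l-1)\|W_l\Pi_{l-1}\|_F^2\le-2\|\Pi_lW_l\|_F^2.$$

At an equilibrium we therefore have $\Pi_lW_l=0$ and $W_l\Pi_{l-1}=0$. After orthogonal changes of basis, the network is a zero-padded network of width $d_m$. Padding preserves $|p|$ and $\Theta$, so the narrow network is an equilibrium too.

**Uniqueness.** At width $d_m$, any two points of $\Gamma$ are related by layer rescalings and invertible changes of hidden basis. By polar decomposition, two equilibria are, up to orthogonal changes, of the form $p$ and $e^Sp$. Here $S$ is a symmetric operator on the weights, and $e^{tS}$ preserves $F$.

The matrix

$$\Theta(e^{tS}p)=\mathcal H^{1/2}Je^{-2tS}J^\top\mathcal H^{1/2}$$

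is Loewner-convex in $t$. Thus $\mathcal F_b(e^{tS}p)$ is finite and convex on $[0,1]$. Its term $\frac12|e^{tS}p|^2$ is strictly convex unless $Sp=0$. The derivative of $\mathcal F_b(e^{tS}p)$ vanishes at both endpoints, so $Sp=0$ and the two equilibria coincide. ∎
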